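# A short convergence proof for two inexact iteration methods for generalized absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Wu introduced the MN-HSS and MN-SHSS methods for the equation $Ax-B|x|=b$. Suppose that $A+\Omega$ is positive definite and $\|(A+\Omega)^{-1}\|_2(\|B\|_2+\|\Omega\|_2)<1$, with a restriction on the iteration parameter for MN-SHSS. They showed that both methods then converge globally if enough inner steps are taken. This note gives one short proof for both methods, with the same threshold. It needs no solvability theorem for absolute value equations, no matrix geometric sum and no spectral theory of the inner iteration. Two examples show that an index in the printed theorems must be corrected to the one used in their proofs.

**Keywords:** generalized absolute value equation; modified Newton-type method; inexact iteration method; contraction principle; convergence analysis

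**Mathematics Subject Classification:** 47H10, 65H10

## 1. Introduction

This note concerns the generalized absolute value equation (GAVE)

$$Ax-B|x|=b, \tag{1.1}$$

where $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $|x|$ is taken componentwise. The equation goes back to Rohn [1]. For the case $B=I$, Mangasarian and Meyer [2] studied unique solvability and the connection with linear complementarity problems.

Wang, Cao and Chen [3] chose a shift matrix $\Omega$ and proposed the modified Newton-type (MN) iteration

$$(A+\Omega)x^{(k+1)}=\Omega x^{(k)}+B|x^{(k)}|+b. \tag{1.2}$$

For $\Omega=0$ this is the Picard iteration. Its linear systems can be solved approximately by the Hermitian and skew-Hermitian splitting (HSS) iteration [4] or by the single-step version (SHSS) [5]. This gives the Picard-HSS method of Bai and Yang [6] and Salkuyeh [7], and the Picard-SHSS method of Miao, Xiong and Wen [8]. Gu et al. [9] treated a Toeplitz analogue. Guo and Wu [10] applied HSS and SHSS to (1.2), and their main results, Theorems 2.1 and 3.1, concern the convergence of the resulting MN-HSS and MN-SHSS methods.

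The proofs in [8–10] follow one pattern. They import a solvability theorem, and they expand both the iterate and the solution as sums of powers of the inner iteration matrix $T$. They then import the bound $\rho(T)<1$, evaluate the sums by inverting $I-T$, and regroup the terms.

These steps can be omitted. If $F$ is the exact MN map, then an outer step with $l$ inner steps is the map

$$F+T^l(\mathrm{id}-F).$$

The two constants in the threshold of [10] are Lipschitz constants of $F$ and $\mathrm{id}-F$. This observation gives solvability and convergence for both methods. Properties of HSS and SHSS are needed only to see that the threshold can be met, and we include the short classical arguments for that.

Comparing an inexact step with the exact one is a standard idea. See [11, 12] for linear two-stage methods and [13] for inexact fixed point iterations. For (1.1), the closest use is by Yu, Chen and Han [14, Lemma 3.1]. They assume that a solution exists and impose a residual tolerance. Their estimate for the MN method has $\|A+\Omega\|_2+\|\Omega\|_2+\|B\|_2$ where [10] has $\|A\|_2+\|B\|_2$, so it does not give the threshold of [10].

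One correction is necessary. The statements in [10] impose the threshold for $s>N$, while the proofs there use $s\ge N$. We prove the theorems with $s\ge N$. With $s>N$ both are false.

Section 2 treats the MN-HSS method and Section 3 the MN-SHSS method. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. The MN-HSS method for the GAVE

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. A real matrix $X$ is positive definite if $v^TXv>0$ for all $v\ne0$. Throughout, $\Omega\in\mathbb R^{n\times n}$ is such that $C=A+\Omega$ is positive definite, $\alpha>0$, and

$$H=\tfrac12(C+C^T),\qquad S=\tfrac12(C-C^T).$$

The matrices $C$, $\alpha I+H$ and $\alpha I\pm S$ are positive definite and hence invertible. Put

$$q=\|C^{-1}\|(\|B\|+\|\Omega\|),\qquad L=\|C^{-1}\|(\|B\|+\|A\|).$$

Note that $q+L\ge\|C^{-1}\|\|C\|\ge1$. So if $q<1$, then $L>0$ and $0<(1-q)/L\le1$.

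**Algorithm (The MN-HSS iteration method [10]).** Choose $x^{(0)}\in\mathbb R^n$ and positive integers $l_0,l_1,\dots$. For $k=0,1,\dots$, set $x^{(k,0)}=x^{(k)}$ and $c^{(k)}=\Omega x^{(k)}+B|x^{(k)}|+b$. For $l=0,\dots,l_k-1$, solve

$$\begin{cases}(\alpha I+H)x^{(k,l+\frac12)}=(\alpha I-S)x^{(k,l)}+c^{(k)},\\ (\alpha I+S)x^{(k,l+1)}=(\alpha I-H)x^{(k,l+\frac12)}+c^{(k)}.\end{cases} \tag{2.1}$$

Then set $x^{(k+1)}=x^{(k,l_k)}$.

An inner step is an affine map with linear part

$$T_\alpha=(\alpha I+S)^{-1}(\alpha I-H)(\alpha I+H)^{-1}(\alpha I-S).$$

The two middle factors commute, so this is the matrix $T_\alpha$ of [10].

**Theorem 2.1.** *Let $A+\Omega$ be positive definite, $\alpha>0$ and $q<1$. Then (1.1) has a unique solution $x^*$. Let $N$ be a positive integer such that*

$$\|T_\alpha^s\|<\frac{1-q}{L}\qquad\text{for all }s\ge N. \tag{2.2}$$

*Then, for every $x^{(0)}$ and all positive integers $l_k$ with $\liminf_{k\to\infty}l_k\ge N$, the MN-HSS iterates converge to $x^*$.*

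*Proof.* Since $\big\||x|-|y|\big\|\le\|x-y\|$, the maps

$$F(x)=C^{-1}(\Omega x+B|x|+b),\qquad x-F(x)=C^{-1}(Ax-B|x|-b)$$

are $q$-Lipschitz and $L$-Lipschitz, respectively. By the contraction principle, $F$ has exactly one fixed point $x^*$. By the second formula, $x^*$ is the unique solution of (1.1).

Because $(H+S)F(x^{(k)})=c^{(k)}$, both half-steps in (2.1) fix $F(x^{(k)})$. Each inner step therefore multiplies the difference from this point by $T_\alpha$, so

$$x^{(k+1)}=F(x^{(k)})+T_\alpha^{l_k}\big(x^{(k)}-F(x^{(k)})\big).$$

As $F(x^*)=x^*$, the two Lipschitz bounds give

$$\|x^{(k+1)}-x^*\|\le\big(q+L\|T_\alpha^{l_k}\|\big)\,\|x^{(k)}-x^*\|. \tag{2.3}$$

By (2.2), $\|T_\alpha^N\|<1$, so $\|T_\alpha^{s+N}\|\le\|T_\alpha^s\|$. Hence $\tau=\sup_{s\ge N}\|T_\alpha^s\|$ is attained at some $s<2N$, and (2.2) gives $q+L\tau<1$. For all large $k$ we have $l_k\ge N$, so the factor in (2.3) is at most $q+L\tau$. Thus $x^{(k)}\to x^*$. ∎

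It remains to check that (2.2) can always be satisfied. This is the classical norm argument behind [4], which goes back to alternating direction methods [15].

**Proposition 2.2.** *If $A+\Omega$ is positive definite and $\alpha>0$, then $T_\alpha^s\to0$. If also $q<1$, then some $N$ satisfies (2.2).*

*Proof.* For $v\ne0$, the difference $\|(\alpha I+X)v\|^2-\|(\alpha I-X)v\|^2=4\alpha v^TXv$ is positive for $X=H$ and zero for $X=S$. Given $u\ne0$, put $v=(\alpha I+H)^{-1}(\alpha I-S)u\ne0$. Then

$$\|(\alpha I+S)T_\alpha u\|=\|(\alpha I-H)v\|<\|(\alpha I+H)v\|=\|(\alpha I-S)u\|=\|(\alpha I+S)u\|.$$

By compactness of the unit sphere, $T_\alpha$ has operator norm less than $1$ for the norm $u\mapsto\|(\alpha I+S)u\|$. Hence $T_\alpha^s\to0$. ∎

**Remark 2.3.** Estimate (2.3) is the one reached in [10], so the shorter derivation loses nothing. The additional hypothesis $\|A^{-1}B\|<1$ of [10] was not used. In fact it follows from $q<1$, since for $x\ne0$,

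$$\|Ax\|\ge\big(\|C^{-1}\|^{-1}-\|\Omega\|\big)\|x\|>\|B\|\|x\|.$$

The residual-updating variant in [10] is (2.1) written in the variables $x^{(k,l)}-x^{(k)}$. It has the same outer iterates, so Theorem 2.1 covers it.

## 3. The MN-SHSS method for the GAVE

**Algorithm (The MN-SHSS iteration method [10]).** Proceed as in Section 2, with (2.1) replaced by

$$(\alpha I+H)x^{(k,l+1)}=(\alpha I-S)x^{(k,l)}+c^{(k)}. \tag{3.1}$$

The linear part of an inner step is now $K_\alpha=(\alpha I+H)^{-1}(\alpha I-S)$. Let $\lambda_{\min}>0$ be the least eigenvalue of $H$, and let $\delta_{\max}=\|S\|$.

**Theorem 3.1.** *Let $A+\Omega$ be positive definite, $\alpha>0$ and $q<1$. Let $N$ be a positive integer such that*

$$\|K_\alpha^s\|<\frac{1-q}{L}\qquad\text{for all }s\ge N. \tag{3.2}$$

*Then, for every $x^{(0)}$ and all positive integers $l_k$ with $\liminf_{k\to\infty}l_k\ge N$, the MN-SHSS iterates converge to the unique solution of (1.1). Such an $N$ exists whenever*

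$$\alpha>\max\Big\{0,\frac{\delta_{\max}^2-\lambda_{\min}^2}{2\lambda_{\min}}\Big\}. \tag{3.3}$$

*Proof.* The step (3.1) fixes $F(x^{(k)})$, so the proof of Theorem 2.1 applies with $K_\alpha$ in place of $T_\alpha$. For the last assertion, note that $\|(\alpha I-S)u\|^2=\alpha^2\|u\|^2+\|Su\|^2$. This gives the bound of Li and Wu [5],

$$\|K_\alpha\|\le\frac{\sqrt{\alpha^2+\delta_{\max}^2}}{\alpha+\lambda_{\min}},$$

and the right side is less than $1$ under (3.3). ∎

The residual-updating variant again has the same outer iterates.

## 4. Numerical examples

Suppose that (2.2) or (3.2) is assumed only for $s>N$, as printed in [10]. The theorems above, applied with $N+1$, still give convergence when $\liminf l_k>N$. The following exact examples show that convergence can fail in the remaining case $\liminf l_k=N$. In both, $N=1$ and $l_k=1$ for all $k$.

**Example 1 (MN-HSS).** Take $n=1$, $A=2$, $B=1$, $\Omega=0$, $b=-3$ and $\alpha=1$. Then

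$$\|A^{-1}B\|=q=\tfrac12,\qquad L=\tfrac32,\qquad T_\alpha=-\tfrac13.$$

Thus $\|T_\alpha^s\|<\frac13=(1-q)/L$ for all $s>1$, and every printed hypothesis of [10, Theorem 2.1] holds. The solution is $x^*=-1$, and the iteration is

$$x^{(k+1)}=\tfrac13\big(2|x^{(k)}|-x^{(k)}\big)-2.$$

From $x^{(0)}=0$ it produces $0,-2,0,-2,\dots$.

**Example 2 (MN-SHSS).** Take $n=2$, $\alpha=1$ and

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad A=I+3J,\qquad \Omega=3I,\qquad B=0,\qquad b=0.$$

Here $H=4I$ and $S=3J$, so (3.3) holds. Since $\|(aI+cJ)x\|=\sqrt{a^2+c^2}\,\|x\|$ for real $a,c$, we find

$$q=\tfrac35,\qquad L=\frac{1-q}{L}=\frac{\sqrt{10}}5,\qquad K_\alpha=\tfrac15(I-3J),\qquad \|K_\alpha^s\|=\Big(\frac{\sqrt{10}}5\Big)^s.$$

Every printed hypothesis of [10, Theorem 3.1] therefore holds. However, the iteration is the rotation $x^{(k+1)}=\frac15(4I-3J)x^{(k)}$. It does not converge to $x^*=0$ from any nonzero starting vector.

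In both examples the threshold is met with equality at $s=1$. So the strict inequalities in (2.2) and (3.2) cannot be replaced by weak ones either.

## 5. Conclusions

When $A+\Omega$ is positive definite and $q<1$, both convergence theorems of Guo and Wu, with the necessary index range $s\ge N$, follow from Lipschitz bounds for $F$ and $\mathrm{id}-F$. The convergence argument uses only that the inner step fixes the exact MN iterate and has a fixed linear part whose powers meet the threshold. It therefore applies unchanged to any inner iteration with these properties.
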